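# UNIVERSAL MINIMAX LOWER BOUNDS FOR FULL EXPONENTIAL FAMILIES WITH BOUNDED STATISTICS

Claude

*Autonomous unpublished manuscript*

Consider a full minimal exponential family of dimension $m$ with a bounded sufficient statistic, on any sample space and with any carrier measure. We show that at every sample size $n$ its minimax risk in total variation lies between two universal multiples of $\min(1,\sqrt{m/n})$. The lower bound is the new half. It also holds in Hellinger distance, and it limits the uniform convergence rate of every posterior distribution. For $n>m$ we further show that the classical asymptotic lower bounds, $m/(2n)$ for Kullback–Leibler risk and $m/(4n)$ for squared Hellinger risk, hold up to a factor $1-C/\log(n/m)$ with $C$ universal. Versions for unbounded statistics are proved under a growth condition, which covers Gaussian graphical models and cannot be dropped.

**1. Introduction.** Many adaptive density estimators are built from a list of finite-dimensional exponential families. Barron and Sheu (1991) studied maximum likelihood in such families, Yang and Barron (1998) selected among them by penalization, and Huang (2004) mixed over them with a sieve prior. Each model is charged a price that grows with its dimension $m$. In Huang's posterior rates the price is of order $(m\log A)/n$, where $A$ comes from a comparison of the sup norm and the $L_2$ norm on the model. This gives the exact rate for splines and an extra logarithm for the Haar basis.

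Upper bounds without such a comparison are known. The minimum distance estimator of Yatracos (1985) has total variation risk $O(\sqrt{m/n})$ in every exponential family; see Devroye and Lugosi (2001). The $\rho$-estimators of Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018) have squared Hellinger risk $O(m/n)$ up to a logarithm.

To conclude that a procedure does as well as one that is told the right model, we also need to know that the model really costs $m/n$. For a fixed family and $n\to\infty$ this follows from the theory of Hájek (1972), but how large $n$ must be is left to depend on the family. The results of Portnoy (1988) and Ghosal (2000) for growing dimension need moment conditions, and the correction terms in the risk expansion of Sheena (2021) involve higher cumulants.

Finite-sample lower bounds have been proved one family at a time. Examples are Paninski (2004) and Han, Jiao and Weissman (2015) for the multinomial, Ashtiani et al. (2020) for Gaussians, and Devroye, Mehrabian and Reddad (2020) for Gaussian graphical and Ising models. The last authors asked whether their bound extends to interactions of higher order. Such proofs perturb a member of the family whose structure is explicit. An arbitrary family has no obvious member of this kind. Near a badly chosen one, a few extreme and very unlikely sample points can obstruct almost every perturbation.

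We prove here that a good member always exists when the sufficient statistic is bounded, and more generally when its second moment satisfies a growth condition. For bounded statistics, the resulting lower bounds depend on the family only through $m$. As far as we know, no such bound was available before, even with a logarithmic loss.

We use the following setting. Let $\mu$ be a $\sigma$-finite measure on a sample space $(\mathcal S,\mathcal B)$ and let $T:\mathcal S\to R^m$ be measurable, where $m\ge1$. Put

$$f_\theta=\exp(\theta'T-\psi(\theta)),\qquad \psi(\theta)=\log\int e^{\theta'T}d\mu,\qquad \Theta=\{\theta:\psi(\theta)<\infty\}.$$

The family is *full*, which means that $\theta$ ranges over all of $\Theta$. We observe a random sample $X_1,\dots,X_n$ from $f_\theta$. An estimator $\hat f$ is a $\mu$-density that depends measurably on the sample. It may be randomized, and it need not belong to the family. The losses are

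$$d_{TV}(f,g)=\frac12\int|f-g|\,d\mu,\qquad d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu,\qquad D(f\|g)=\int f\log\frac fg\,d\mu,$$

and the minimax risk for a loss $d$ is

$$R_n(d)=\inf_{\hat f}\sup_{\theta\in\Theta}E_\theta\, d(f_\theta,\hat f).$$

The letters $c$ and $C$ denote positive universal constants whose values may change. We write $Qg$ for $\int g\,dQ$ and $\omega_m$ for the volume of the Euclidean unit ball in $R^m$.

Section 2 gives a lower bound for every sample size, its consequences for posteriors and adaptive estimation, and two examples. Section 3 gives the bound with the classical constant and shows that a growth condition is needed. All proofs are collected in Section 4.

## 2. Lower bounds at every sample size.

2.1. *Theorem.* The first assumption says that the family is regular and minimal.

ASSUMPTION 1. *The set $\Theta$ is open and nonempty, and $\theta'T$ is not $\mu$-a.e. constant for any $\theta\ne0$.*

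The second limits how fast the statistic can grow as the parameter moves away from a fixed value.

ASSUMPTION 2. *There are $\theta_0\in\Theta$, $A<\infty$ and an integer $k\ge1$ such that*

$$E_\theta|T|^2\le A\exp\big(kD(f_{\theta_0}\|f_\theta)\big)\qquad\text{for all }\theta\in\Theta.$$

Note:

1. If $T$ is bounded and $\mu$ is finite, then $\Theta=R^m$ and Assumption 2 holds with $k=1$.
2. Neither $A$ nor $\theta_0$ appears in any of our bounds. In particular, the size of the bound on $T$ is irrelevant.

The next lemma takes the place of the usual comparison of norms. It finds a member of the family at which an exponential moment is comparable with the second moment, in the sense of volume.

LEMMA 1. *There is a universal $\rho\in(0,1)$ with the following property. Suppose that Assumptions 1 and 2 hold with $k=1$, and put $S=T-E_{\theta_0}T$. Then there are $\theta_1\in\Theta$ and a convex body $W=-W$ in $R^m$ such that*

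$$E_{\theta_1}e^{|w'S|}\le60\qquad\text{for all }w\in W\tag{1}$$

*and*

$$\operatorname{vol}(W)\ge\rho^m\operatorname{vol}\{w:E_{\theta_1}(w'S)^2\le1\}.\tag{2}$$

We find $\theta_1$ near the maximizer of a weighted Hessian determinant. That determinant is the Jacobian of a gradient map whose image contains a polar body, so the inequality of Bourgain and Milman (1987) applies. Klartag (2006) combined these tools to find an exponential tilt of a convex body with a small covariance determinant. Here the measure is not log-concave, and the determinant is made large.

THEOREM 1. *Suppose that Assumptions 1 and 2 hold, and put $\varepsilon_n^2=\min(m/n,1/k)$. For every $n\ge1$ and every estimator $\hat f$ there is a $\theta\in\Theta$ such that*

$$P_\theta^n\Big[d_H(\hat f,f_\theta)\le c\,\varepsilon_n\ \text{ or }\ d_{TV}(\hat f,f_\theta)\le c\,\varepsilon_n/\sqrt k\Big]\le e^{-m},\tag{3}$$

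*where $c>0$ is universal.*

We record three consequences. The first determines the minimax risk in total variation when $k$ is bounded.

COROLLARY 1. *Under Assumptions 1 and 2, for every $n\ge1$,*

$$R_n(d_H^2)\ge c\,\varepsilon_n^2\qquad\text{and}\qquad c\,\varepsilon_n/\sqrt k\le R_n(d_{TV})\le C\min(1,\sqrt{m/n}).$$

*In particular, for a full minimal family with bounded $T$,*

$$c\min(1,\sqrt{m/n})\le R_n(d_{TV})\le C\min(1,\sqrt{m/n}).\tag{4}$$

COROLLARY 2. *Suppose that Assumptions 1 and 2 hold. Let $\Pi$ be any prior on densities, possibly depending on $n$. Then there is a $\theta\in\Theta$ such that*

$$E_\theta\,\Pi\big(f:d_H(f,f_\theta)\le c\,\varepsilon_n\mid X_1,\dots,X_n\big)\le e^{-m}.$$

The third says that, in total variation, one can do as well as if the best model were known, whatever bounded bases are used.

COROLLARY 3. *Let $\mathcal F_j$, $j\in J$, be countably many full minimal families with bounded statistics and a common finite $\mu$. Suppose that their dimensions satisfy $\sum_je^{-m_j}\le1$. Let $R_{n,j}$ be the minimax total variation risk over $\mathcal F_j$. Then for every $n$ there is an estimator $\hat f$ such that, for every density $f_o$,*

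$$E_{f_o}d_{TV}(\hat f,f_o)\le\inf_j\Big\{3\inf_{f\in\mathcal F_j}d_{TV}(f,f_o)+C\,R_{n,j}\Big\}.$$

Note:

1. The upper bound in (4) is classical. So is Corollary 3 with $\sqrt{m_j/n}$ in place of $R_{n,j}$; compare Biau and Devroye (2005). Theorem 1 is what permits the substitution.
2. The results concern the worst case over a full family. We make no claim for a prescribed $\theta$ or for a restricted parameter set. The density models of Huang (2004) carry a norm bound $L$, and their union over $L$ is a full family to which the results apply.

2.2. *Example: finite sample spaces.* Here the statistic is always bounded. Choosing coordinates on an affine hull turns (4) into the following statement.

LEMMA 2. *Let $\mathcal S\subset R^p$ be a finite set whose convex hull has dimension $m\ge1$, and let $h$ be any positive function on $\mathcal S$. Then (4) holds for the family $f_\theta(x)\propto h(x)e^{\theta'x}$, $\theta\in R^p$.*

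Note:

1. Let $\mathcal H$ be any nonempty collection of nonempty subsets of $\{1,\dots,p\}$. The densities on $\{-1,1\}^p$ proportional to $\exp(\sum_{e\in\mathcal H}\theta_e\prod_{i\in e}x_i)$ form a family with $m=|\mathcal H|$. Taking all subsets of size $q$ answers the question of Devroye, Mehrabian and Reddad (2020), with constants independent of $q$. On the full cube one could also obtain (1) and (2) directly, at the uniform distribution, by averaging over $w$.
2. The lemma needs no symmetry or product structure. It covers contingency tables with arbitrary structural zeros, exponential random graph models with arbitrary statistics, and weighted distributions on the independent sets, matchings or spanning trees of any graph. In each case, the number of observations needed for a small total variation error $\varepsilon$ is of order $m/\varepsilon^2$, where $m$ is the dimension of the associated polytope.

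2.3. *Example: Gaussian models.* In this example the statistic is unbounded, but $k$ is at most four.

LEMMA 3. *Let $\mathcal L$ be an affine space of dimension $m\ge1$ whose elements are pairs $(\Omega,h)$, with $\Omega$ a symmetric $p\times p$ matrix and $h\in R^p$. Suppose that $\Omega$ is positive definite for some pair in $\mathcal L$. Then the family of all $N(\Omega^{-1}h,\Omega^{-1})$ with $(\Omega,h)\in\mathcal L$ and $\Omega$ positive definite satisfies Assumptions 1 and 2 with $k=4$. Hence it satisfies (4).*

This recovers the rate of Devroye, Mehrabian and Reddad (2020) for Gaussian graphical models. It extends that rate from zero patterns to arbitrary affine constraints on the natural parameter.

## 3. The classical constant.

3.1. *Theorem.* The constant in Theorem 1 is small. The next result shows that the asymptotic constant takes over as soon as $n$ is large compared with $km$.

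THEOREM 2. *Suppose that Assumptions 1 and 2 hold and that $n>km$. Then, with $C$ universal,*

$$R_n(D)\ge\frac m{2n}\Big(1-\frac C{\log(n/(km))}\Big),\qquad R_n(d_H^2)\ge\frac m{4n}\Big(1-\frac C{\log(n/(km))}\Big).\tag{5}$$

Note:

1. Take any sequence of full minimal families with bounded statistics and dimensions $m_n=o(n)$. The sample space, the carrier and the statistic may all change with $n$. Then $\liminf nR_n(D)/m_n\ge1/2$ and $\liminf nR_n(d_H^2)/m_n\ge1/4$.
2. Neither leading constant in (5) can be increased. The family $N(\theta,I_m)$ has $k=1$. Plugging in the sample mean gives Kullback–Leibler risk $m/(2n)$ and squared Hellinger risk at most $2(1-e^{-m/(8n)})<m/(4n)$. This also shows that $n/m\to\infty$ is needed to approach the constant $1/4$.
3. We do not claim upper bounds with these constants for general families.
4. The proof does not approximate the experiment by a Gaussian one. It only matches their mutual informations to within $o(m)$, by exchanging one observation at a time. For this use of Lindeberg's method, see Korada and Montanari (2011). For the link between mutual information and Kullback–Leibler risk, see Haussler and Opper (1997).

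3.2. *An example.* Assumption 1 alone gives no bound of order $m/n$. Fix $\alpha>0$ and $m\ge2$. Let $\zeta$ have the gamma distribution with shape $\alpha$ and rate $t>0$. Given $\zeta$, let $Z$ be $N(\zeta u,\zeta I_{m-1})$, where $u\in R^{m-1}$. One observation is $T=(\zeta,Z)$, and $(t,u)$ is unknown.

LEMMA 4. *This is a full exponential family of dimension $m$ that satisfies Assumption 1, and Assumption 2 with $k=\lceil2/\alpha\rceil$. For every $m\ge2$ and $n\ge1$, and all sufficiently small $\alpha$,*

$$R_n(d_{TV})\le2/n\qquad\text{and}\qquad R_n(d_H^2)\le4/n.$$

When $\alpha$ is small, the observation with the largest $\zeta$ reveals all coordinates of $u$ with more precision than is needed to predict most future observations.

**4. Proofs.**

4.1. *Proof of Lemma* 1. For a convex body $K$ with $0$ in its interior, let $K^\circ=\{y:y'v\le1\text{ for all }v\in K\}$. We use one result from convex geometry.

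FACT 1. There is a universal $c_0\in(0,1)$ such that $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\ge c_0^m\omega_m^2$ for every such $K\subset R^m$.

For symmetric $K$ this is the theorem of Bourgain and Milman (1987). The general case follows by applying it to $K-K$. Indeed $(K-K)^\circ\subset K^\circ$, and $\operatorname{vol}(K-K)\le4^m\operatorname{vol}(K)$ by Rogers and Shephard (1957).

*Step 1: a maximizer.* Replace $\mu$ by $P_{\theta_0}$, $\theta$ by $\theta-\theta_0$ and $T$ by $S$. The family is unchanged, and Assumption 2 still holds with $k=1$ and a larger $A$. Put $M(\theta)=\int e^{\theta'S}d\mu$. Since $S$ is centered under $\mu$, we have $D(f_0\|f_\theta)=\log M(\theta)$.

The sets $\{M\le z\}$ are closed in $R^m$ by Fatou's lemma. They are bounded because $M(\theta)\ge\frac12\int|\theta'S|\,d\mu$, and the right side is a norm in $\theta$. So they are compact subsets of $\Theta$.

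On $\Theta$ the function $M$ is smooth and $\nabla^2M$ is positive definite. Assumption 2 gives

$$\operatorname{tr}\nabla^2M(\theta)=M(\theta)E_\theta|S|^2\le AM(\theta)^2.$$

Hence the positive continuous function $\det\nabla^2M/M^{3m}$ is at most $(A/M)^m$. It therefore attains its maximum at some $\theta_*\in\Theta$.

Write $P=P_{\theta_*}$ and

$$G(v)=Pe^{v'S},\qquad H(v)=\nabla^2G(v)=P[SS'e^{v'S}],\qquad b=PS.$$

The conclusion of the lemma is invariant under linear changes of coordinates, so we may take $H(0)=I$. By the choice of $\theta_*$,

$$\det H(v)\le G(v)^{3m}\qquad\text{whenever }G(v)<\infty.\tag{6}$$

Equality holds at $v=0$, so the gradient of $\log\det H$ at $0$ is $3mb$. The Cauchy–Binet formula gives

$$\det H(v)=\frac1{m!}\int\det[S(x_1),\dots,S(x_m)]^2\,e^{v'(S(x_1)+\cdots+S(x_m))}\,dP^m.$$

This is the Laplace transform of a positive measure, so $\log\det H$ is convex. Consequently

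$$\det H(v)\ge e^{3m\,b'v}\qquad\text{whenever }G(v)<\infty.\tag{7}$$

*Step 2: a large convex body.* Put

$$\varphi(v)=G(v)-1-b'v=P(e^{v'S}-1-v'S),\qquad K=\{v:\varphi(v)\le1\}.$$

Since $e^x-1-x\ge|x|-1$, every $v\in K$ has $P|v'S|\le2$. Thus $K$ is bounded and $|b'v|\le2$ on $K$. By Jensen's inequality, (6) and (7),

$$e^{-2}\le G(v)\le4\qquad\text{and}\qquad e^{-6m}\le\det H(v)\le64^m\qquad\text{for }v\in K.\tag{8}$$

The set $K$ is convex and closed, and it lies in the open set on which $\varphi$ is smooth. Therefore $0$ is an interior point of $K$, and $\varphi=1$ on the boundary of $K$.

Let $y\in K^\circ$. The function $y'v-\varphi(v)$ vanishes at $0$ and is nonpositive on the boundary of $K$. So it has a maximizer in the interior of $K$, at which $\nabla\varphi(v)=y$. Hence $K^\circ\subset\nabla\varphi(K)$, and

$$\operatorname{vol}(K^\circ)\le\int_K\det H(v)\,dv\le64^m\operatorname{vol}(K).$$

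Fact 1 now gives $\operatorname{vol}(K)\ge(\sqrt{c_0}/8)^m\omega_m$.

*Step 3: symmetrization.* Fubini's theorem gives

$$\int\operatorname{vol}(K\cap(2v-K))\,dv=2^{-m}\operatorname{vol}(K)^2,$$

and the integrand vanishes outside $K$. So there is a $v_0\in K$ for which $W=\{w:v_0+w\in K,\ v_0-w\in K\}$ has volume at least $2^{-m}\operatorname{vol}(K)$.

Put $\theta_1=\theta_*+v_0$. For $w\in W$, (8) gives

$$E_{\theta_1}e^{|w'S|}\le\frac{G(v_0+w)+G(v_0-w)}{G(v_0)}\le8e^2<60,$$

which is (1). The matrix $E_{\theta_1}SS'=H(v_0)/G(v_0)$ has determinant at least $(4e^6)^{-m}$. So the ellipsoid in (2) has volume at most $(2e^3)^m\omega_m$, and (2) holds with $\rho=\sqrt{c_0}/(32e^3)$. $\square$

4.2. *Proof of Theorem* 1. In Steps 1 and 2 we assume that $k=1$ and $m\ge2$. Step 3 removes both restrictions.

*Step 1: a local family.* Take $\theta_1$, $S$ and $W$ from Lemma 1, and put $Q=P_{\theta_1}$. Choose coordinates in which $Q[SS']=I$. Then $|w|^2=Q(w'S)^2\le120$ on $W$ by (1), so

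$$\operatorname{vol}(W)\ge\rho^m\omega_m\qquad\text{and}\qquad|w|\le11\ \text{ for }w\in W.\tag{9}$$

Let $a=QS$, so that $|a|\le1$ and $S$ has covariance $V=I-aa'$ under $Q$. Fix a hyperplane through $0$ orthogonal to $a$, and let $u^\perp$ denote the orthogonal projection of $u$ onto it. Then $u'Vu\ge|u^\perp|^2$.

Let $0<s\le1/4$ and $w\in W$. By (1), $\theta_1+sw\in\Theta$, and the corresponding distribution has $Q$-density

$$q_w=e^{sL_w},\qquad L_w=w'S-s^{-1}\log Qe^{sw'S}.$$

Jensen's inequality and (1) give $|s^{-1}\log Qe^{sw'S}|\le\log60$. Hence, for $w,z\in W$,

$$Qe^{|L_w|}\le3600,\qquad\operatorname{Var}_Q(L_w-L_z)=(w-z)'V(w-z).\tag{10}$$

Since $|q_w-1|\le s|L_w|e^{|L_w|/4}$, there is a universal $C_1\ge16$ such that

$$Qq_w^2=1+Q(q_w-1)^2\le1+C_1s^2.\tag{11}$$

Next put $\Delta=L_w-L_z$ and $U=\max(|L_w|,|L_z|)$. Then $|\Delta|\le2U$, $Qe^U\le7200$ and $|q_w-q_z|\ge s|\Delta|e^{-U/4}$. The Cauchy–Schwarz inequality gives

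$$|(w-z)^\perp|^4\le(Q\Delta^2)^2\le Q[|\Delta|e^{-U/4}]\;Q[|\Delta|^3e^{U/4}]\le\frac{C_2}{s}\,d_{TV}(f_{\theta_1+sw},f_{\theta_1+sz}),\tag{12}$$

with $C_2$ universal.

*Step 2: the probability of success.* Let $\nu$ be the uniform distribution on $W$. For a density $g$ and $\delta>0$, put

$$B(g)=\{w\in W:d_{TV}(g,f_{\theta_1+sw})\le\delta s\}.$$

By (9) and (12), $B(g)$ lies in a cylinder of height $22$ and radius $\tau=(2C_2\delta)^{1/4}$. The unit ball contains a double cone of volume $2\omega_{m-1}/m$. So, for $\tau\le1$ and $m\ge2$,

$$\nu(B(g))\le\frac{22\,\tau^{m-1}\omega_{m-1}}{\rho^m\omega_m}\le\frac{11m\,\tau^{m-1}}{\rho^m}\le\Big(\frac{5\sqrt\tau}{\rho}\Big)^m.$$

Fix a universal $\delta$ for which the right side equals $e^{-3m}$, and take $s=C_1^{-1/2}\min(1,\sqrt{m/n})$. Let $E_Q$ denote expectation over a sample from $Q$ and over any randomization in $\hat f$. By the Cauchy–Schwarz inequality and (11),

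$$\begin{aligned}
\int P^n_{\theta_1+sw}[w\in B(\hat f)]\,d\nu(w)&=E_Q\int_{B(\hat f)}\prod_{i=1}^nq_w(X_i)\,d\nu(w)\\
&\le\big((1+C_1s^2)^n\,E_Q\,\nu(B(\hat f))\big)^{1/2}\le e^{-m}.
\end{aligned}$$

Thus, with $c_1=\delta C_1^{-1/2}$, there is a $\theta\in\Theta$ such that

$$P_\theta^n\big[d_{TV}(\hat f,f_\theta)\le c_1\min(1,\sqrt{m/n})\big]\le e^{-m}.\tag{13}$$

*Step 3: general $m$ and $k$.* For an integer $r\ge2$, define the *array family* as follows. One observation is an $r\times k$ array of independent entries, and the entries in row $i$ have density $f_{\theta^{(i)}}$. This is a full exponential family of dimension $rm$ with parameter space $\Theta^r$. Its statistic consists of the $r$ row sums of $T$, and it satisfies Assumption 1.

Write $D_i=D(f_{\theta_0}\|f_{\theta^{(i)}})$. The divergence of the array from the parameter $(\theta_0,\dots,\theta_0)$ is $k\sum_iD_i$. The second moment of its statistic is at most

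$$k^2A\sum_ie^{kD_i}\le rk^2A\exp\Big(k\sum_iD_i\Big).$$

So the array family satisfies Assumption 2 with $1$ in place of $k$.

A sample of $N=\lceil n/k\rceil$ arrays contains at least $n$ observations for each row. Apply $\hat f$ independently to $n$ observations from each row, obtaining $\hat f_1,\dots,\hat f_r$. Estimate the density of the array by

$$\hat f_1^{\otimes k}\otimes\cdots\otimes\hat f_r^{\otimes k}.\tag{14}$$

Now take $r=2$ and $c=c_1/2$. Both $d_{TV}$ and $d_H^2$ are subadditive over products, and $d_{TV}\le d_H$. Hence

$$d_{TV}(f^{\otimes k},g^{\otimes k})\le\min\big(k\,d_{TV}(f,g),\ \sqrt k\,d_H(f,g)\big).$$

If the event in (3) occurs in both rows, the total variation error of (14) is therefore at most

$$2c\sqrt k\,\varepsilon_n=c_1\min(1,\sqrt{km/n})\le c_1\min(1,\sqrt{2m/N}).$$

The last inequality holds because either $N=1$ or $N\le2n/k$. By (13), applied to the array family, there is a pair $(\theta^{(1)},\theta^{(2)})$ at which the two events occur together with probability at most $e^{-2m}$. They are independent, so one of them has probability at most $e^{-m}$. $\square$

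4.3. *Proofs of Corollaries* 1–3. The lower bounds in Corollary 1 follow from (3) and $1-e^{-m}>1/2$. Corollary 2 is Theorem 1 for the randomized estimator that draws $\hat f$ from the posterior. For completeness we give the standard argument for the upper bounds.

Restrict each model to rational parameters, which leaves a subset that is dense for $d_{TV}$. Let $\mathcal A_{ij}$ consist of the sets $\{f>g\}$ and $\{g>f\}$ with $f\in\mathcal F_i$ and $g\in\mathcal F_j$. These are preimages of half-spaces, so $\mathcal A_{ij}$ has VC dimension at most $m_i+m_j+1$. Let $\|\cdot\|_{ij}$ be the supremum of the absolute value of a signed measure over $\mathcal A_{ij}$, and let $\mathbb P_n$ be the empirical measure. Then

$$E\|\mathbb P_n-P_{f_o}\|_{ij}\le C\sqrt{(m_i+m_j)/n};$$

see Devroye and Lugosi (2001). By the bounded differences inequality, the supremum exceeds its mean by $\sqrt{(m_i+m_j+x)/(2n)}$ with probability at most $e^{-m_i-m_j-x}$. Put $p_j=C\sqrt{m_j/n}$ with $C$ large enough. A union bound shows that

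$$\xi=\sup_{i,j}\big(\|\mathbb P_n-P_{f_o}\|_{ij}-p_i-p_j\big)_+$$

satisfies $E\xi\le n^{-1/2}$.

For $f\in\mathcal F_j$ define

$$\Gamma(f,j)=p_j+\sup_i\big(\|P_f-\mathbb P_n\|_{ij}-p_i\big)\ge0,$$

and let $(\hat f,\hat\jmath)$ minimize $\Gamma$ to within $1/n$. For any $g\in\mathcal F_i$ we have $\Gamma(g,i)\le d_{TV}(g,f_o)+2p_i+\xi$. Also

$$d_{TV}(\hat f,g)=\|P_{\hat f}-P_g\|_{i\hat\jmath}\le\Gamma(\hat f,\hat\jmath)+\Gamma(g,i)\le2\Gamma(g,i)+1/n.$$

Since $d_{TV}\le1$, it follows that

$$E\,d_{TV}(\hat f,f_o)\le3d_{TV}(g,f_o)+C\min(1,\sqrt{m_i/n}).$$

Boundedness of the statistics has not been used, so the case of one model gives the upper bound in Corollary 1. Corollary 3 now follows from the lower bound in (4). $\square$

4.4. *Proof of Lemma* 3. Take one member of the family as $\mu$. The coordinates of $T$ are then linearly independent polynomials of degree at most two with no constant term. The normalizing integral is finite exactly when $\Omega$ is positive definite. So Assumption 1 holds.

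After an affine change of the observation, we may suppose that $f_{\theta_0}$ corresponds to $N(0,I)$. Let $f_\theta$ correspond to $N(\beta,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_p$, and put $q=\beta'\Sigma^{-1}\beta$. With $D=D(f_{\theta_0}\|f_\theta)$,

$$2D=q+\sum_i(\lambda_i^{-1}-1+\log\lambda_i)\ge q-1+\log\lambda_1,$$

because every term of the sum is nonnegative. Hence $\lambda_1+|\beta|^2\le\lambda_1(1+q)\le e^{2D+1}$. Up to constants that do not depend on $\theta$, the moment $E_\theta|T|^2$ is bounded by $1+(\lambda_1+|\beta|^2)^2$, and so by $e^{4D}$. This is Assumption 2 with $k=4$. $\square$

4.5. *Proof of Theorem* 2. We begin with the information in a single observation. Mutual information is denoted by $I(\cdot\,;\cdot)$.

LEMMA 5. *Let $0<s\le1/4$, and let $q_w=e^{sL_w}$, $w\in W$, be densities with respect to a probability measure $Q$ such that $Qe^{|L_w|}\le B$. Let $w$ have any distribution $\pi$ on $W$, and let $X$ have density $q_w$ given $w$. Then*

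$$\Big|I(w;X)-\frac{s^2}4\iint\operatorname{Var}_Q(L_w-L_z)\,d\pi(w)\,d\pi(z)\Big|\le C_Bs^3,\tag{15}$$

*and for every $g\in L_2(Q)$,*

$$\int Q(g-\sqrt{q_w})^2\,d\pi(w)\ge\frac12I(w;X)-C_Bs^3.\tag{16}$$

*The constant $C_B$ depends only on $B$.*

PROOF. All $O$ terms depend only on $B$, and $\|\cdot\|$ is the norm of $L_2(Q)$. Put $a_w=q_w-1$ and $\bar a=\int a_w\,d\pi$. The exponential moment bound gives $Q|a_w|^3=O(s^3)$ and $\|a_w-sL_w\|=O(s^2)$. Since $Qa_w=0$, we get $QL_w=O(s)$. With $L_w^0=L_w-QL_w$, it follows that

$$\|a_w-sL_w^0\|=O(s^2),\qquad\|\sqrt{q_w}-1-\tfrac s2L_w^0\|=O(s^2),\qquad\|L_w^0\|=O(1).\tag{17}$$

The function $\chi(x)=(1+x)\log(1+x)-x$ satisfies $|\chi(x)-x^2/2|\le|x|^3$ for $x\ge-1$. Also $Q|\bar a|^3=O(s^3)$ by Jensen's inequality. Therefore

$$I(w;X)=\int Q\chi(a_w)\,d\pi-Q\chi(\bar a)=\frac14\iint\|a_w-a_z\|^2d\pi\,d\pi+O(s^3),$$

and (17) gives (15).

The left side of (16) is smallest at $g=\int\sqrt{q_w}\,d\pi$, where it equals $\frac12\iint\|\sqrt{q_w}-\sqrt{q_z}\|^2d\pi\,d\pi$. By (17) this is

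$$\frac{s^2}8\iint\operatorname{Var}_Q(L_w-L_z)\,d\pi\,d\pi+O(s^3).$$

Comparison with (15) gives (16). $\square$

We turn to the theorem. In Steps 1–3 we assume that $k=1$, that $m\ge2$, and that $\ell=\log(n/m)$ exceeds a large universal constant. We use the local family of Section 4.2, with $w$ uniform on $W$ and $s$ to be chosen. Given $w$, let $X_1,X_2,\dots$ be independent with $Q$-density $q_w$.

*Step 1: risks and information.* Put $I_n=I(w;X_1,\dots,X_n)$. The increment

$$\beta_n=I_{n+1}-I_n=I(w;X_{n+1}\mid X_1,\dots,X_n)$$

is the Bayes risk for the loss $D$, attained by the predictive density. It is nonincreasing in $n$, because further data cannot increase a Bayes risk. Apply (16) with $\pi$ the posterior of $w$ and $g=(\hat f/f_{\theta_1})^{1/2}$, and take expectations. For every $n'>n$ we obtain

$$R_n(D)\ge\beta_n\ge\frac{I_{n'}-I_n}{n'-n},\qquad R_n(d_H^2)\ge\frac{\beta_n}2-Cs^3.\tag{18}$$

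*Step 2: comparison with Gaussian observations.* Let $Y_i=sV^{1/2}w+\xi_i$, where the $\xi_i$ are standard normal vectors independent of each other and of everything else. By sufficiency,

$$I(w;Y_1,\dots,Y_n)=F(ns^2),\qquad\text{where }F(\gamma)=I(w;\sqrt\gamma\,V^{1/2}w+\xi_1).$$

The function $F$ does not depend on $s$. Given $w$, the density of $Y_i$ with respect to $N(0,I)$ is $e^{s\tilde L_w}$, where

$$\tilde L_w(y)=w'V^{1/2}y-\tfrac s2w'Vw.$$

By (9), these densities satisfy the hypothesis of Lemma 5 with a universal $B$. The variance of $\tilde L_w-\tilde L_z$ under $N(0,I)$ is $(w-z)'V(w-z)$, exactly as in (10).

Replace the $Y_i$ by the $X_i$ one at a time. By the chain rule, the $i$th replacement changes the information about $w$ by

$$I(w;X_i\mid O_i)-I(w;Y_i\mid O_i),\qquad O_i=(X_1,\dots,X_{i-1},Y_{i+1},\dots,Y_n).$$

Given $w$, both $X_i$ and $Y_i$ are independent of $O_i$. So (15) applies to both terms, with $\pi$ the conditional distribution of $w$ given $O_i$. The main terms cancel, and summing over $i$ gives

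$$|I_n-F(ns^2)|\le Cns^3\qquad\text{for all }n\ge1.\tag{19}$$

We need two bounds on $F$. Mutual information is at most the average divergence from any fixed distribution. Taking that distribution to be $N(0,I)$ gives $F(m)\le\frac m2E|w|^2\le Cm$.

For a lower bound, project onto the hyperplane orthogonal to $a$. Note that $(V^{1/2}w)^\perp=w^\perp$. With $h$ denoting differential entropy on the hyperplane,

$$F(\gamma)\ge h(\sqrt\gamma\,w^\perp+\xi_1^\perp)-h(\xi_1^\perp)\ge h(w^\perp)+\frac{m-1}2\log\frac\gamma{2\pi e}.$$

By (9), the density of $w^\perp$ is at most $22/(\rho^m\omega_m)$. Since $\omega_m\ge m^{-m/2}$, we get $h(w^\perp)\ge-\frac m2\log m-Cm$. Together these bounds give

$$F(\gamma)-F(m)\ge\frac{m-1}2\log\frac\gamma m-Cm\qquad\text{for }\gamma\ge m.\tag{20}$$

*Step 3: choice of scale.* The loss $Cm$ in (20) is incurred only once over a long range of $\gamma$. We choose a scale at which little of it is incurred. Put

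$$n'=n+\lceil n/\ell\rceil,\qquad\lambda=n'/n\in[1+1/\ell,\,1+2/\ell],\qquad J=\lfloor\ell^2/12\rfloor,\qquad\gamma_j=m\lambda^j.$$

Apply (20) with $\gamma=\gamma_J$ and telescope. There is a $j\in\{0,\dots,J-1\}$ such that

$$F(\gamma_{j+1})-F(\gamma_j)\ge\frac{m-1}2\log\lambda-\frac{Cm}{\ell^2}.$$

Take $s^2=\gamma_j/n$, so that $n's^2=\gamma_{j+1}$. Since $\lambda^J\le e^{\ell/6}$, we have $s^2\le e^{-5\ell/6}\le1/16$ and $ns^3\le me^{-\ell/4}$. By (19),

$$I_{n'}-I_n\ge\frac{m-1}2\log\lambda-\frac{Cm}{\ell^2}.$$

Now $n'-n=(\lambda-1)n\ge n/\ell$ and $(\log\lambda)/(\lambda-1)\ge1-1/\ell$. So (18) gives

$$R_n(D)\ge\frac m{2n}\Big(1-\frac1m-\frac C\ell\Big),\qquad R_n(d_H^2)\ge\frac m{4n}\Big(1-\frac1m-\frac C\ell\Big).\tag{21}$$

*Step 4: general $m$ and $k$.* Put $x=n/(km)>1$. We may suppose that $x$ exceeds a large universal constant, since otherwise (5) is trivial for large $C$. Use the array family of Section 4.2 with $r=\lceil\sqrt x\rceil$ rows and $N=\lceil n/k\rceil$ observations. Its dimension is $rm$, and $N/(rm)\ge\sqrt x/2$, so (21) applies to it.

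The loss $D$ is additive over products and $d_H^2$ is subadditive. For either loss, the maximal risk of (14) is thus at most $rk$ times that of $\hat f$. Therefore

$$rk\,R_n(D)\ge\frac{rm}{2N}\Big(1-\frac1{rm}-\frac C{\log x}\Big),$$

and the same holds for $d_H^2$ with $4N$ in place of $2N$. Finally, $kN\le n(1+1/x)$ and $1/(rm)\le x^{-1/2}$. This proves (5). $\square$

4.6. *Proof of Lemma* 4. Let $\mu$ be the distribution with $(t,u)=(1,0)$. Then

$$\int e^{\eta\zeta+u'Z}d\mu=t^{-\alpha},\qquad t=1-\eta-|u|^2/2,$$

when $t>0$, and the integral is infinite otherwise. The tilted distribution is the one with parameters $(t,u)$. So the family is full and Assumption 1 holds. Direct calculation gives

$$E_{t,u}|T|^2=\frac{\alpha(\alpha+1)(1+|u|^2)}{t^2}+\frac{\alpha(m-1)}t,\qquad D(f_{1,0}\|f_{t,u})=\alpha\Big(t-1-\log t+\frac{|u|^2}2\Big).$$

Since $\exp(\frac2\alpha D(f_{1,0}\|f_{t,u}))\ge e^{-2}(1+2t)(1+|u|^2)/t^2$, Assumption 2 holds with $k=\lceil2/\alpha\rceil$.

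Let $(\zeta_*,Z_*)$ be the observation with the largest first coordinate, and put $\hat t=1/\zeta_*$ and $\hat u=Z_*/\zeta_*$. This estimator is equivariant under the maps $(\zeta,Z)\mapsto(t\zeta,\sqrt t(Z-\zeta u))$. Its risk is therefore constant, and we compute it at $(1,0)$. There $\hat u=\xi/\sqrt{\zeta_*}$, where $\xi$ is standard normal and independent of the $\zeta_i$.

Let $g_t$ be the gamma density with shape $\alpha$ and rate $t$, and let $\zeta$ be a further independent draw from $g_1$. Changing first $\hat t$ to $1$ and then $\hat u$ to $0$ gives

$$E\,d_{TV}(f_{\hat t,\hat u},f_{1,0})\le E\,d_{TV}(g_{\hat t},g_1)+E\min\big(1,|\xi|\sqrt{\zeta/\zeta_*}\big).\tag{22}$$

Now let $\alpha\to0$ with $m$ and $n$ fixed. The variable $\zeta^\alpha$ has density $\exp(-y^{1/\alpha})/\Gamma(1+\alpha)$ on $y>0$. By Scheffé's lemma it converges in total variation to the uniform distribution on $(0,1)$. Hence $\zeta_*^\alpha$ converges in distribution to the maximum $U_*$ of $n$ independent uniform variables.

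The uniform distributions on $(0,y)$ and $(0,1)$ are at total variation distance $1-\min(y,1/y)$. So the first term on the right of (22) tends to $E(1-U_*)=1/(n+1)$.

For the second term, $\zeta/\zeta_*\le(1-\delta)^{1/\alpha}\to0$ on the event $\zeta^\alpha\le(1-\delta)\zeta_*^\alpha$, for any $\delta\in(0,1)$. Letting $\delta\to0$ shows that the upper limit of that term is at most $P(U>U_*)=1/(n+1)$, where $U$ is a further uniform variable.

Thus the right side of (22) is below $2/n$ for all small $\alpha$. The Hellinger bound follows from $d_H^2\le2d_{TV}$. $\square$

## REFERENCES

ASHTIANI, H., BEN-DAVID, S., HARVEY, N. J. A., LIAW, C., MEHRABIAN, A. and PLAN, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* **67**.

BARAUD, Y. and BIRGÉ, L. (2018). Rho-estimators revisited: General theory and applications. *Ann. Statist.* **46**.

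BARAUD, Y., BIRGÉ, L. and SART, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.* **207**.

BARRON, A. R. and SHEU, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19**.

BIAU, G. and DEVROYE, L. (2005). Density estimation by the penalized combinatorial method. *J. Multivariate Anal.* **94**.

BOURGAIN, J. and MILMAN, V. D. (1987). New volume ratio properties for convex symmetric bodies in $R^n$. *Invent. Math.* **88**.

DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

DEVROYE, L., MEHRABIAN, A. and REDDAD, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.* **14**.

GHOSAL, S. (2000). Asymptotic normality of posterior distributions for exponential families when the number of parameters tends to infinity. *J. Multivariate Anal.* **74**.

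HÁJEK, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1**.

HAN, Y., JIAO, J. and WEISSMAN, T. (2015). Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Trans. Inform. Theory* **61**.

HAUSSLER, D. and OPPER, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **25**.

HUANG, T.-M. (2004). Convergence rates for posterior distributions and adaptive estimation. *Ann. Statist.* **32**.

KLARTAG, B. (2006). On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.* **16**.

KORADA, S. B. and MONTANARI, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inform. Theory* **57**.

PANINSKI, L. (2004). Variational minimax estimation of discrete distributions under KL loss. *Adv. Neural Inf. Process. Syst.* **17**.

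PORTNOY, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**.

ROGERS, C. A. and SHEPHARD, G. C. (1957). The difference body of a convex body. *Arch. Math.* **8**.

SHEENA, Y. (2021). MLE convergence speed to information projection of exponential family: Criterion for model dimension and sample size. arXiv:2105.08947.

YANG, Y. and BARRON, A. R. (1998). An asymptotic property of model selection criteria. *IEEE Trans. Inform. Theory* **44**.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**.
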